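# Regularization Methods for Common Solutions of Pseudomonotone Equilibrium Problems in Hilbert Spaces: Exact Conditions on the Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buong's weighted Tikhonov method approximates the least-norm common solution of a monotone equilibrium problem and finitely many inverse strongly monotone equations. We extend it to solvable systems of pseudomonotone bifunctions $F_0,\dots,F_N$. The bifunctions are convex and lower semicontinuous in the second variable. In the first variable they satisfy a norm semicontinuity condition, but no weak continuity condition. In addition, $F_1,\dots,F_N$ have a cutting-plane property and are Lipschitz in the second variable on bounded sets.

The method solves the regularized problem for several trial weights and keeps the solution of largest norm. We give a necessary and sufficient condition on the trial weights for strong convergence on this whole class. Their number must tend to infinity, and it may do so arbitrarily slowly. For three subclasses, which cover Buong's setting, one weight vector per step suffices, and we find all valid choices. A product-space variant treats countable systems without the cutting-plane and Lipschitz assumptions.

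**Mathematics Subject Classification:** 47J06, 47J20, 47J25

**Keywords:** Tikhonov regularization, pseudomonotone bifunction, common solution, a posteriori parameter choice, proximal point method

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For $F:C\times C\to\mathbf R$ we write
$$EP(F)=\{u\in C:\ F(u,v)\ge0\ \ \forall v\in C\},$$
$$\overline F(u,v)=\inf_{\rho>0}\ \sup\{F(w,v):\ w\in C,\ \|w-u\|<\rho\}.$$

**Condition 1.1** For all $u,v\in C$:

(A1) $F(u,u)=0$.

(A2) $F(u,v)\ge0$ implies $F(v,u)\le0$ (pseudomonotonicity).

(A3) $F(u,\cdot)$ is convex and lower semicontinuous.

(A4) $\limsup_{\tau\to+0}\tau^{-1}\overline F(u,u+\tau(v-u))\le F(u,v)$.

Given (A1) and (A3), property (A4) holds in two cases, as Lemma 2.1 shows. In the first, every $F(\cdot,v)$ is upper semicontinuous in the norm. In the second, $F$ is monotone and upper hemicontinuous, that is,
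$$F(u,v)+F(v,u)\le0,\qquad \limsup_{\tau\to+0}F(u+\tau(z-u),v)\le F(u,v)\qquad\forall u,v,z\in C.$$

Let $N\ge1$, let $F_0,\dots,F_N$ satisfy Condition 1.1, and suppose that
$$\Omega:=\bigcap_{i=0}^NEP(F_i)\ne\emptyset .\tag{1.1}$$
This set is closed and convex (Lemma 2.2), and we seek its element $u^*$ of least norm. For $\alpha>0$ and a weight vector $t\in(0,\infty)^N$, let $U(\alpha,t)$ be the set of all $u\in C$ such that
$$F_0(u,v)+\alpha B_t(u,v)\ge0\quad\forall v\in C,\qquad B_t(u,v):=\sum_{i=1}^Nt_iF_i(u,v)+\langle u,v-u\rangle .\tag{1.2}$$

We say that $F_i$ is of *ISM type* if $F_i(u,v)=\langle A_iu,v-u\rangle$, where $A_i:C\to H$ has a zero in $C$ and is inverse strongly monotone. The latter means that $\langle A_iu-A_iv,u-v\rangle\ge\lambda_i\|A_iu-A_iv\|^2$ with some $\lambda_i>0$. Every zero $y$ of $A_i$ then satisfies
$$F_i(u,y)\le-\lambda_i\|A_iu\|^2\quad\forall u\in C,\tag{1.3}$$
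so $EP(F_i)$ is the zero set of $A_i$.

In the case of monotone data, Buong obtained the following result.

**Theorem 1.1** ([4, Theorem 2.1]). *Let $F_0$ be monotone and upper hemicontinuous and satisfy (A1) and (A3). Let $F_1,\dots,F_N$ be of ISM type, and assume (1.1). If $t_i=\alpha^{\mu_i-1}$ with $0<\mu_1<\dots<\mu_N<1$, then $U(\alpha,t)$ is a single point $u_\alpha$, and $u_\alpha\to u^*$ as $\alpha\to+0$.*

He also estimated $\|u_\alpha-u_\beta\|$ and deduced the convergence of a regularized inertial proximal algorithm with slowly varying parameters. Further methods for monotone systems appear in [10], [11] and, for countable families, in [14].

In the case of a single pseudomonotone problem, regularization was studied in [9] in finite dimension, and in [6], [13] in Hilbert spaces under weak continuity assumptions. The solvability of regularized equations was recently examined by Brito, Lara and Yuan. For single-valued maps their result reads as follows.

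**Theorem 1.2** ([3, Corollary 3.3]). *Let $A:H\to H$ be pseudomonotone and have a zero. Suppose that $A$ is continuous and compact on bounded sets, or weak-to-norm continuous, or demicontinuous and of Brézis' type (M). Then $I+cA$ is onto for every $c>0$.*

In the case of several pseudomonotone bifunctions, hybrid extragradient methods are available under weak continuity and Lipschitz-type conditions [8]. We know of no earlier convergence theorem for (1.2) with $N\geq1$ and nonmonotone data.

To describe our results we need three further properties of a bifunction $F$.

(P) If $y\in EP(F)$, $u\in C$ and $F(u,y)=0$, then $u\in EP(F)$.

(L) For each bounded $E\subset C$ there is $K$ such that $|F(u,v)-F(u,w)|\le K\|v-w\|$ for $u,v,w\in E$.

(D) If $u_k\in C$ converge weakly to $u$ and $\liminf_kF(u_k,v)\ge0$ for all $v\in C$, then $u\in EP(F)$.

Property (P) is the cutting-plane property; compare [5]. We call a system *admissible* if all $F_i$ satisfy Condition 1.1, (1.1) holds, and $F_1,\dots,F_N$ have (P) and (L). Bifunctions of ISM type have (P) by (1.3), and they have (L) because $A_i$ is Lipschitz. So every system in Theorem 1.1 is admissible. A further example with (P) and (L), which need not be monotone, is $\langle\nabla f(u),v-u\rangle$ for a pseudoconvex $C^1$ function $f$ whose gradient is bounded on bounded sets.

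In this paper we solve (1.2) for finitely many weights and keep the solution of largest norm.

- Theorem 2.1 proves strong convergence for every admissible system under a condition (T) on the trial weights.
- Theorem 2.2 shows that, when (T) fails, there is an admissible system with Lipschitz data on which no selection converges even weakly to a solution. In particular, no prescribed single-weight rule, including that of Theorem 1.1, works on the whole class.
- Theorem 2.3 finds all valid single-weight rules when $F_0$ has (P) or (D). In the setting of Theorem 1.1, the exact range of exponents is $-1<\mu_i<1$, in any order.
- Theorem 2.4 treats countable solvable systems under Condition 1.1 alone.
- Theorem 2.5 extends the algorithm of [4] to pseudomonotone $F_0$ with (D), the other bifunctions being of ISM type.

Several of the tools are classical. We prove solvability by finite-dimensional approximation, as in [2], and Lemma 2.2 begins with Minty's argument. An inequality of the form (2.2) below underlies Haugazeau-type methods [1]. The subsequence argument in Theorem 2.5 is in the spirit of [12].

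We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. For a weight vector, $|t|=t_1+\dots+t_N$ and $\min t=\min_it_i$.

## 2. Main results

We shall use Ky Fan's lemma [7] in the following form.

**Proposition 2.1** *Let $\Delta\subset H$ be nonempty, compact and convex, and let $E(v)\subset\Delta$ be closed for each $v\in\Delta$. If $\operatorname{conv}\{v_1,\dots,v_m\}\subset\bigcup_jE(v_j)$ for all $v_1,\dots,v_m\in\Delta$, then $\bigcap_{v\in\Delta}E(v)\ne\emptyset$.*

**Lemma 2.1** (i) *Under (A1) and (A3), property (A4) holds in both cases listed after Condition 1.1.*

(ii) *Properties (A1), (A3) and (A4) are preserved by positive linear combinations.*

(iii) *Let $F$ satisfy (A4), let $E\subset C$ be convex, and let $x\in E$. If $\overline F(x,v)\ge0$ for all $v\in E$, then $F(x,v)\ge0$ for all $v\in E$.*

*Proof.* Put $v_\tau=u+\tau(v-u)$. In the upper semicontinuous case, $\overline F(u,v_\tau)=F(u,v_\tau)\le\tau F(u,v)$. In the monotone case,
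$$\overline F(u,v_\tau)\le-F(v_\tau,u)\le\frac{\tau}{1-\tau}F(v_\tau,v).$$
The first inequality uses the lower semicontinuity of $F(v_\tau,\cdot)$. The second uses its convexity and $F(v_\tau,v_\tau)=0$. Hemicontinuity now gives (A4).

Part (ii) follows from $\overline{F+G}\le\overline F+\overline G$. For (iii), apply the hypothesis to $x+\tau(v-x)\in E$ and use (A4). ∎

Let $\mathcal U$ be an ultrafilter on an index set. "For almost all $\nu$" means "for all $\nu$ in some member of $\mathcal U$". Every bounded family $(x_\nu)$ in $C$ has a weak limit $x\in C$ along $\mathcal U$. For such a family put
$$Q(F)=\{v\in C:\ F(x_\nu,v)\le0\text{ for almost all }\nu\}.$$
We say that $F$ is *of class Q* if it satisfies (A1), (A3), (A4) and the following two conditions.

(Q1) $EP(F)=\{y\in C:\ F(u,y)\le0\ \ \forall u\in C\}$.

(Q2) For every bounded family and every ultrafilter, the weak limit lies in the norm closure of $Q(F)$.

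By (Q1) and (A3), $EP(F)$ is then closed and convex.

**Lemma 2.2** *Every bifunction satisfying Condition 1.1 is of class Q.*

*Proof.* The inclusion $\subset$ in (Q1) follows from (A2). Conversely, suppose $F(\cdot,y)\le0$ on $C$. For $v\in C$, $0<\tau<1$ and $v_\tau=y+\tau(v-y)$,
$$0\le(1-\tau)F(v_\tau,y)+\tau F(v_\tau,v)\le\tau F(v_\tau,v).$$
Hence $\overline F(y,v)\ge0$ for all $v$, and $y\in EP(F)$ by Lemma 2.1(iii).

We turn to (Q2). The set $Q(F)$ is convex by (A3). There is nothing to prove if $x\in Q(F)$. Otherwise $F(x_\kappa,x)>0$ for almost all $\kappa$. Fix such a $\kappa$. Since $F(x_\kappa,\cdot)$ is weakly lower semicontinuous, $F(x_\kappa,x_\nu)>0$ for almost all $\nu$. By (A2), $F(x_\nu,x_\kappa)\le0$ for these $\nu$.

Thus $x_\kappa\in Q(F)$ for almost all $\kappa$. So $x$ lies in the weak closure of $Q(F)$, which equals its norm closure by convexity. ∎

We call a system *Q-admissible* if it meets the definition of an admissible system, except that $F_0$ is only required to be of class Q. Admissible systems are Q-admissible. The extra generality is needed in Theorem 2.4.

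**Lemma 2.3** *Consider a Q-admissible system. Let $a\in H$, $\alpha_\nu>0$, $|t_\nu|\le R$, and let $(x_\nu)$ be bounded in $C$. Suppose that for each $v\in C$*
$$F_0(x_\nu,v)+\alpha_\nu\big(B_{t_\nu}(x_\nu,v)-\langle a,v-x_\nu\rangle\big)\ge0\quad\text{for almost all }\nu .$$
*Then $(x_\nu)$ converges in norm along $\mathcal U$.*

*Proof.* Let $x$ be the weak limit. Let $K$ be a constant in (L), common to $F_1,\dots,F_N$, for the set $\{x_\nu\}\cup\{v\in C:\|v-x\|\le1\}$. Given $0<\varepsilon<1$, choose $v_i\in Q(F_i)$ with $\|v_i-x\|<\varepsilon$ for $i=0,\dots,N$. For almost all $\nu$,
$$F_0(x_\nu,v_0)\le0,\qquad F_i(x_\nu,v_0)\le F_i(x_\nu,v_i)+2K\varepsilon\le2K\varepsilon\quad(i\ge1).$$
The hypothesis with $v=v_0$ therefore gives $\langle x_\nu-a,x_\nu-v_0\rangle\le2KR\varepsilon$ for almost all $\nu$. The left side tends to $\lim_{\mathcal U}\|x_\nu-x\|^2+\langle x-a,x-v_0\rangle$. Hence
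$$\lim_{\mathcal U}\|x_\nu-x\|^2\le(2KR+\|x-a\|)\varepsilon,$$
and $\varepsilon$ is arbitrary. ∎

**Lemma 2.4** *For a Q-admissible system, $a\in H$, $\alpha>0$ and $t\in(0,\infty)^N$, the bifunction*
$$G(u,v)=F_0(u,v)+\alpha\big(B_t(u,v)-\langle a,v-u\rangle\big)$$
*has $EP(G)\ne\emptyset$.*

*Proof.* By Lemma 2.1, $G$ satisfies (A1), (A3) and (A4). Let $\Delta\subset C$ be a polytope containing $u^*$, and let $E(v)$ be the closure of $\{u\in\Delta:G(u,v)\ge0\}$. If $u$ is a convex combination of $v_1,\dots,v_m\in\Delta$, then $0=G(u,u)\le\max_jG(u,v_j)$. So Proposition 2.1 gives a point $x_\Delta\in\Delta$ with $\overline G(x_\Delta,\cdot)\ge0$ on $\Delta$. By Lemma 2.1(iii), $G(x_\Delta,\cdot)\ge0$ on $\Delta$.

Taking $v=u^*$ and using (Q1), we get $\langle x_\Delta-a,u^*-x_\Delta\rangle\ge0$. Hence $\|x_\Delta-a\|\le\|u^*-a\|$.

The polytopes are directed by inclusion. Choose an ultrafilter containing every set $\{\Delta:\Delta\supset\Delta_0\}$. Then each $v\in C$ lies in almost all $\Delta$. By Lemma 2.3, $x_\Delta$ converges in norm to some $x\in C$. Thus $\overline G(x,\cdot)\ge0$ on $C$, and $x\in EP(G)$ by Lemma 2.1(iii). ∎

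Lemma 2.3 requires bounded weights. For large weights, compactness comes from (P).

**Lemma 2.5** *Let $G_1,\dots,G_m$ satisfy Condition 1.1 and (P), and let $y\in\bigcap_iEP(G_i)$. Let $x_k\in C$, $x_k\rightharpoonup x$, and let $0<s_{k,i}\to\infty$ for each $i$. Suppose that*
$$\sum_{i=1}^ms_{k,i}G_i(x_k,v)+\langle x_k,v-x_k\rangle\ge0$$
*for all $k$ and all $v$ in the segment $[x,y]$. Then $x_k\to x$ and $x\in\bigcap_iEP(G_i)$.*

*Proof.* Fix $0<\tau<1$ and put $v_\tau=x+\tau(y-x)$. We claim that $G_i(x_k,v_\tau)\le0$ for all $i$ and all large $k$. If $v_\tau\in EP(G_i)$, this follows from (Q1). Otherwise $G_i(v_\tau,y)<0$ by (Q1) and (P). Since
$$0\le(1-\tau)G_i(v_\tau,x)+\tau G_i(v_\tau,y),$$
we have $G_i(v_\tau,x)>0$. Hence $G_i(v_\tau,x_k)>0$ for large $k$, and (A2) proves the claim.

Consequently, for large $k$ and each $i$,
$$0\le-s_{k,i}G_i(x_k,v_\tau)\le\langle x_k,v_\tau-x_k\rangle .$$
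This gives $\limsup_k\|x_k\|^2\le\langle x,v_\tau\rangle$. Letting $\tau\to+0$, we obtain $x_k\to x$.

The same inequalities give $G_i(x_k,v_\tau)\to0$, so $\overline{G_i}(x,v_\tau)\ge0$ for every $\tau\in(0,1)$. By (A4), $G_i(x,y)\ge0$. By (Q1) equality holds, and (P) yields $x\in EP(G_i)$. ∎

We now define the method. Let $0<\alpha_n\to0$, and let $T_n\subset(0,\infty)^N$ be nonempty finite sets. For each $t\in T_n$ take an arbitrary $u_{n,t}\in U(\alpha_n,t)$, and let
$$u_n\ \text{be an element of largest norm in}\ \{u_{n,t}:t\in T_n\}.\tag{2.1}$$
The condition on the trial weights is the following.

(T) For every $R>0$ there is $R'\ge R$ such that $T_n\cap[R,R']^N\ne\emptyset$ for all large $n$.

**Theorem 2.1.** *Let the system be admissible or, more generally, Q-admissible.*

(i) *Every set $U(\alpha,t)$ is nonempty, and each of its elements satisfies*
$$\|u-u^*\|^2\le\|u^*\|^2-\|u\|^2.\tag{2.2}$$

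(ii) *For every $\varepsilon>0$ there is $R>0$ with the following property. For each $R'\ge R$ there is $\bar\alpha>0$ such that $\|u-u^*\|\le\varepsilon$ whenever $0<\alpha\le\bar\alpha$, $t\in[R,R']^N$ and $u\in U(\alpha,t)$.*

(iii) *The selection (2.1) satisfies*
$$\|u_n-u^*\|^2\le2\|u^*\|\min_{t\in T_n}\|u_{n,t}-u^*\|.$$
*If (T) holds, then $u_n\to u^*$.*

*Proof.* (i) Apply Lemma 2.4 with $a=0$. For $u\in U(\alpha,t)$ and $y\in\Omega$, (Q1) and (1.2) give
$$0\le-\sum_{i=1}^Nt_iF_i(u,y)\le\langle u,y-u\rangle.\tag{2.3}$$
In particular $\|u\|^2\le\langle u,u^*\rangle$, which is equivalent to (2.2).

(ii) Put
$$V(t)=\{x\in EP(F_0):\ B_t(x,v)\ge0\ \ \forall v\in EP(F_0)\}.$$

First let $x_k\in V(t_k)$ with $\min t_k\to\infty$. Taking $v=u^*$ gives $\|x_k\|\le\|u^*\|$. Suppose a subsequence converges weakly to $x$. Then $[x,u^*]\subset EP(F_0)$, so Lemma 2.5 applies to $F_1,\dots,F_N$. The subsequence converges in norm and $x\in\Omega$. Since $\|x\|\le\|u^*\|$, we have $x=u^*$. Therefore $x_k\to u^*$. It follows that there is $R>0$ such that
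$$\|x-u^*\|\le\varepsilon/2\quad\text{whenever }\min t\ge R\text{ and }x\in V(t).\tag{2.4}$$

Suppose the assertion fails for this $R$ and some $R'$. Then there are $\beta_k\to+0$, weights $t_k\to t$ in $[R,R']^N$, and points $w_k\in U(\beta_k,t_k)$ with $\|w_k-u^*\|>\varepsilon$. The $w_k$ are bounded by (2.2). Lemma 2.3, with a free ultrafilter on the integers, shows that they have a norm cluster point. So we may assume $w_k\to x$.

By (A1) and (L), the numbers $F_i(w_k,v)$, $i\ge1$, are bounded for each fixed $v$. Hence (1.2) gives $\liminf_kF_0(w_k,v)\ge0$ for all $v\in C$, and $x\in EP(F_0)$ by Lemma 2.1(iii).

For $v\in EP(F_0)$ we have $F_0(w_k,v)\le0$, and so $B_{t_k}(w_k,v)\ge0$. Since $B_{t_k}(w_k,v)-B_t(w_k,v)\to0$, this gives $\overline{B_t}(x,v)\ge0$. Lemma 2.1(iii) with $E=EP(F_0)$ yields $x\in V(t)$. But $\|x-u^*\|\ge\varepsilon$, which contradicts (2.4).

(iii) For every $t\in T_n$, (2.2) and $\|u_{n,t}\|\le\|u_n\|\le\|u^*\|$ give
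$$\|u_n-u^*\|^2\le\|u^*\|^2-\|u_{n,t}\|^2\le2\|u^*\|\,\|u_{n,t}-u^*\|.$$
Under (T), part (ii) shows that $\min_{t\in T_n}\|u_{n,t}-u^*\|\to0$. ∎

**Remark.** For monotone data, (1.2) is strongly monotone and has only one solution. In general uniqueness fails, so the estimate of $\|u_\alpha-u_\beta\|$ in [4] does not carry over. For example, take $C=H=\mathbf R$, $F_1=\dots=F_N=0$ and $F_0(u,v)=\psi(u)(u-1)(v-u)$. If $\psi$ is positive and continuous and equals $\alpha u/(1-u)$ on $[1/3,2/3]$, then $U(\alpha,t)$ contains this interval.

Next we show that (T) cannot be weakened, whatever rule is used in place of (2.1).

**Theorem 2.2.** *Let $0<\alpha_n\to0$, and suppose that $\{T_n\}$ violates (T). Then there is an admissible system on a separable Hilbert space $C=H$, with $F_i(u,v)=\langle A_iu,v-u\rangle$, such that:*

(i) *$A_0$ is Lipschitz and pseudomonotone, $A_1,\dots,A_N$ are affine and inverse strongly monotone, and $\Omega=\{u^*\}$;*

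(ii) *no sequence $w_n\in\bigcup_{t\in T_n}U(\alpha_n,t)$ converges weakly to $u^*$.*

*Consequently, (2.1) converges to $u^*$ for all admissible systems if and only if (T) holds.*

*Proof.* There are $R>0$ and $n_1<n_2<\cdots$ with $T_{n_k}\cap[R,R+k]^N=\emptyset$. Thus
$$\min t<R\quad\text{or}\quad|t|>k\qquad\text{for every }t\in T_{n_k}.\tag{2.5}$$

Let $H=\mathbf R\times L^2(0,1)\times\mathbf R^N$, with elements $u=(\xi,x,\eta)$. Let $\mathbf 1$ be the constant function, $r$ the variable in $(0,1)$, and $e_1,\dots,e_N$ the standard basis of $\mathbf R^N$. Define
$$Ju=\big(-\langle\mathbf 1,x\rangle,\ (\xi-1)\mathbf 1,\ 0\big),\qquad A_iu=\big(0,\ r^2x(r),\ (\eta_i-1)e_i\big)\quad(1\le i\le N).$$
The linear part of $J$ is skew, so $J$ is monotone. The linear part of $A_i$ is self-adjoint and lies between $0$ and $I$, so $A_i$ is inverse strongly monotone with $\lambda_i=1$. The only common zero of $J,A_1,\dots,A_N$ is $u^*=(1,0,(1,\dots,1))$.

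For $\sigma>0$ put
$$q_\sigma=\int_0^1\frac{dr}{1+\sigma r^2}<1,\qquad g_\sigma(r)=\frac{q_\sigma^{-1/2}}{1+\sigma r^2}.$$
As $\sigma\to\infty$, we have $\sqrt\sigma\,q_\sigma\to\pi/2$ and $\sqrt\sigma\int_0^1(1+\sigma r^2)^{-2}dr\to\pi/4$. Moreover, $g_\sigma\to0$ uniformly on $[\delta,1]$ for every $\delta\in(0,1)$. Therefore
$$\|g_\sigma\|^2\to1/2,\qquad g_\sigma\rightharpoonup0.\tag{2.6}$$

In $\mathbf R\times L^2(0,1)$ define
$$\Gamma_k=\big\{\big(\xi,\sqrt{\xi(1-\xi)}\,g_\sigma\big):\ 1/2\le\xi\le1,\ \sigma\ge k\big\},$$
$$\varphi(\xi,x)=\min\Big\{1,\ \inf_k\big[\alpha_{n_k}+\operatorname{dist}((\xi,x),\Gamma_k)\big]\Big\}.$$
The function $\varphi$ is nonnegative, bounded and Lipschitz.

Suppose $\varphi(\xi,x)=0$. Since every $\alpha_{n_k}$ is positive, $(\xi,x)$ is a norm limit of points of $\Gamma_{k_j}$ with $k_j\to\infty$. By (2.6), $x=0$ and $\|x\|^2=\xi(1-\xi)/2$. As $\xi\ge1/2$, this forces $\xi=1$. Thus $\varphi(\xi,x)$ can vanish only where $Ju=0$.

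Put
$$A_0u=\varphi(\xi,x)\,\frac{Ju}{1+\|Ju\|}.$$
This map is Lipschitz, being a product of bounded Lipschitz factors. It can be written as $\psi(u)Ju$ with $\psi>0$ everywhere, since the value of $\psi$ at a zero of $J$ is irrelevant. Hence $A_0$ is pseudomonotone and has the same zeros as $J$. The system is admissible and (i) holds.

Now let $t\in T_{n_k}$ and $u\in U(\alpha_{n_k},t)$. Put $\sigma=|t|$ and
$$s=\frac{\varphi(\xi,x)}{\alpha_{n_k}(1+\|Ju\|)}\ge0.$$
Since $C=H$, problem (1.2) is the equation $sJu+\sum_it_iA_iu+u=0$. Its components are
$$\xi=s\langle\mathbf 1,x\rangle,\qquad(1+\sigma r^2)x(r)=s(1-\xi),\qquad\eta_i=\frac{t_i}{1+t_i}.$$
The first two give $\xi=s^2(1-\xi)q_\sigma$, and therefore
$$\xi=\frac{s^2q_\sigma}{1+s^2q_\sigma}<1,\qquad x=\sqrt{\xi(1-\xi)}\,g_\sigma .$$

Suppose $\sigma>k$ and $\xi\ge1/2$. Then $(\xi,x)\in\Gamma_k$, so $\varphi(\xi,x)\le\alpha_{n_k}$ and $s\le1$. This gives $\xi\le q_\sigma/(1+q_\sigma)<1/2$, a contradiction.

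By (2.5), either $\xi<1/2$ or $\eta_i<R/(1+R)$ for some $i$. All of $\xi,\eta_1,\dots,\eta_N$ are below $1$, so
$$\xi+\sum_{i=1}^N\eta_i\le N+1-\min\Big\{\frac12,\frac1{1+R}\Big\}.$$
The left side is a continuous linear functional of $u$ that equals $N+1$ at $u^*$. This proves (ii). The final assertion follows from (ii) and Theorem 2.1. ∎

**Remark.** Applying (T) to arbitrarily many disjoint cubes shows that the cardinality of $T_n$ must tend to infinity. Conversely, $T_n=\{(j,\dots,j):j=1,\dots,k_n\}$ satisfies (T) for any positive integers $k_n\to\infty$. No relation between $k_n$ and $\alpha_n$ is needed.

A single weight vector per step suffices on smaller classes. Under Condition 1.1, property (D) holds if every $F(\cdot,v)$ is weakly upper semicontinuous. It holds if $\dim H<\infty$, by Lemma 2.1(iii). It also holds for monotone $F$, because then $F(v,u)\le\liminf_kF(v,u_k)\le0$ and (Q1) applies.

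Call a sequence $(\alpha_n,t_n)$ *valid* for a class of systems if, for each system in the class, every sequence $u_n\in U(\alpha_n,t_n)$ converges in norm to $u^*$.

**Theorem 2.3.** *Let $0<\alpha_n\to0$. The sequence $(\alpha_n,t_n)$ is valid for the class of admissible systems in which*

(i) *$F_0$ has (P), if and only if $\min t_n\to\infty$;*

(ii) *$F_0$ has (D), if and only if $\min t_n\to\infty$ and $\alpha_n|t_n|\to0$;*

(iii) *$F_0$ has (D) and $F_1,\dots,F_N$ are of ISM type, if and only if $\min t_n\to\infty$ and $\alpha_n^2|t_n|\to0$.*

*In each case the conditions are already necessary for the monotone finite-dimensional systems of the class.*

*Proof.* For sufficiency, it is enough to show that every weak cluster point $x$ of $\{u_n\}$ lies in $\Omega$. Indeed, $\|u_n\|\le\|u^*\|$ then gives $x=u^*$ and $u_n\to u^*$. We pass to a subsequence with $u_n\rightharpoonup x$.

In case (i), divide (1.2) by $\alpha_n$ and apply Lemma 2.5 to $F_0,\dots,F_N$ with $y=u^*$.

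In case (ii), (L) gives $\alpha_nB_{t_n}(u_n,v)\to0$ for each $v$, so $x\in EP(F_0)$ by (D). For $v\in[x,u^*]\subset EP(F_0)$ we have $F_0(u_n,v)\le0$, and hence $B_{t_n}(u_n,v)\ge0$. Now apply Lemma 2.5 to $F_1,\dots,F_N$.

In case (iii), (1.3) and (2.3) show that $t_{n,i}\|A_iu_n\|^2$ is bounded. Hence $A_iu_n\to0$ and $\alpha_nt_{n,i}A_iu_n\to0$. The second limit and (D) give $x\in EP(F_0)$. The first gives $A_ix=0$, because
$$\lambda_i\|A_iu_n-A_ix\|^2\le\langle A_iu_n-A_ix,u_n-x\rangle\to0.\tag{2.7}$$

For necessity, first take $C=H=\mathbf R^N$, $F_0=0$ and $A_i\eta=(\eta_i-1)e_i$. This system belongs to all three classes, and (1.2) has the solution $\eta_i=t_i/(1+t_i)$. So $\min t_n\to\infty$ is necessary.

Next take $C=H=\mathbf R^2$, write $u=(\xi,\zeta)$, and let $F_0(u,v)=\langle(-\zeta,\xi-1),v-u\rangle$. With $F_i((\xi,\zeta),(\xi',\zeta'))=|\zeta'|-|\zeta|$ for $i\ge1$, we get a system of class (ii). With $A_i(\xi,\zeta)=(0,\zeta)$, we get a system of class (iii). In both, $u^*=(1,0)$. The solution of (1.2) has $\zeta=\alpha\xi$ and, respectively,
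$$\xi=\frac{\max\{0,1-\alpha|t|\}}{1+\alpha^2},\qquad\xi=\frac1{1+\alpha^2(1+|t|)}.$$
Convergence of $\xi$ to $1$ forces $\alpha_n|t_n|\to0$ in the first case and $\alpha_n^2|t_n|\to0$ in the second. ∎

**Remark.** For $t_i=\alpha^{\mu_i-1}$, the three exact ranges are $\mu_i<1$, $\ 0<\mu_i<1$ and $-1<\mu_i<1$. Part (ii) also shows that the failure of the weights of Theorem 1.1 can occur only in infinite dimension.

We now remove (P) and (L) and allow infinitely many bifunctions. For integers $m,j\ge1$, consider the problem of finding $x_0,\dots,x_m\in C$ such that
$$F_i(x_i,v)+\alpha\langle x_i+j(x_i-\bar x),v-x_i\rangle\ge0\quad\forall v\in C,\ \ 0\le i\le m,\tag{2.8}$$
where $\bar x=(x_0+\dots+x_m)/(m+1)$.

**Theorem 2.4.** *Let $F_0,F_1,F_2,\dots$ satisfy Condition 1.1. Suppose $\Omega=\bigcap_{i\ge0}EP(F_i)\ne\emptyset$, and let $u^*$ be its element of least norm. Then (2.8) is solvable for all $\alpha>0$ and $m,j\ge1$.*

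*Let $0<\alpha_n\to0$ and $1\le k_n\to\infty$. For each pair $m,j\le k_n$ take any solution of (2.8) with $\alpha=\alpha_n$, and let $u_n$ have the largest norm among the resulting means $\bar x$. Then $u_n\to u^*$.*

*Proof.* Fix $m$, and give $H^{m+1}$ the scalar product $(m+1)^{-1}\sum_i\langle x_i,y_i\rangle$. On $C^{m+1}$ define
$$\Phi_0(\mathbf x,\mathbf v)=\frac1{m+1}\sum_{i=0}^mF_i(x_i,v_i),\qquad\Phi_1(\mathbf x,\mathbf v)=\langle\mathbf A\mathbf x,\mathbf v-\mathbf x\rangle,\qquad\mathbf A\mathbf x=(x_i-\bar x)_{i=0}^m .$$

The bifunction $\Phi_0$ need not be pseudomonotone, but it is of class Q. Properties (A1), (A3) and (A4) pass to the sum. Varying one coordinate at a time shows that both sides of (Q1) equal $\prod_iEP(F_i)$. Finally, $Q(\Phi_0)$ contains the product of the sets $Q(F_i)$ formed from the coordinate families, which gives (Q2).

The map $\mathbf A$ is an orthogonal projection whose kernel is the diagonal. So $\Phi_1$ is of ISM type, and $(\Phi_0,\Phi_1)$ is Q-admissible. Its least-norm solution is $\mathbf u_m^*=(u_m^*,\dots,u_m^*)$, where $u_m^*$ is the least-norm element of $\bigcap_{i\le m}EP(F_i)$. Problem (2.8) is (1.2) for this pair with $t=j$, so it is solvable.

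By (2.3) with the common solution $(u^*,\dots,u^*)$, every solution of (2.8) satisfies $\|\bar x\|^2\le\|\mathbf x\|^2\le\langle\bar x,u^*\rangle$. Thus $u_n$ satisfies (2.2).

Since $\|\bar x-u_m^*\|\le\|\mathbf x-\mathbf u_m^*\|$, Theorem 2.1(ii) with a fixed large $j$ gives $\liminf_n\|u_n\|\ge\|u_m^*\|-\varepsilon$ for every $m$ and every $\varepsilon>0$. Finally, $\|u_m^*\|\le\|u^*\|$, and every weak cluster point of $\{u_m^*\}$ lies in $\Omega$. Hence $\sup_m\|u_m^*\|=\|u^*\|$, and (2.2) gives $u_n\to u^*$. ∎

Lastly, we return to finite systems and consider the algorithm of [4] with general weights. Starting from $z_0,z_1\in C$, put $y_n=z_n+\gamma_n(z_n-z_{n-1})$ with $\gamma_n\ge0$, and choose any $z_{n+1}\in C$ such that
$$c_n\big(F_0(z_{n+1},v)+\alpha_nB_{t_n}(z_{n+1},v)\big)+\langle z_{n+1}-y_n,v-z_{n+1}\rangle\ge0\quad\forall v\in C.\tag{2.9}$$

**Theorem 2.5.** *Consider an admissible system in which $F_0$ has (D) and $F_1,\dots,F_N$ are of ISM type. Put $b_n=c_n\alpha_n$ and $\varepsilon_n=\gamma_n\|z_n-z_{n-1}\|$. For positive $c_n,\alpha_n$, problem (2.9) is always solvable. Moreover, $z_n\to u^*$ provided that*

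(i) *$\inf_nc_n>0$, $\alpha_n\to0$ and $\sum_nb_n=\infty$;*

(ii) *$\min t_n\to\infty$ and $\alpha_n^2|t_n|\to0$;*

(iii) *$\varepsilon_n/b_n\to0$.*

*Proof.* Solvability follows from Lemma 2.4 with $\alpha=\alpha_n+1/c_n$, $t=\alpha_nt_n/\alpha$ and $a=y_n/(1+b_n)$.

Put $d_n=\|z_n-u^*\|$ and $p_n=\sum_it_{n,i}\lambda_i\|A_iz_{n+1}\|^2$. Taking $v=u^*$ in (2.9) and using (Q1) and (1.3), we get
$$\langle z_{n+1}-z_n,z_{n+1}-u^*\rangle+b_nd_{n+1}^2+b_np_n\le\varepsilon_nd_{n+1}+b_n\langle u^*,u^*-z_{n+1}\rangle .$$
The first term is at least $d_{n+1}^2-d_nd_{n+1}$. Hence $(1+b_n)d_{n+1}\le d_n+b_n(\varepsilon_n/b_n+\|u^*\|)$, and $\{d_n\}$ is bounded.

The same term equals $\frac12(d_{n+1}^2-d_n^2+\|z_{n+1}-z_n\|^2)$. Hence $(1+2b_n)d_{n+1}^2\le d_n^2+2b_n\rho_n$, where
$$\rho_n=\langle u^*,u^*-z_{n+1}\rangle+\frac{\varepsilon_nd_{n+1}}{b_n}-p_n-\frac{\|z_{n+1}-z_n\|^2}{2b_n}.$$

Suppose $\rho_n\ge\delta>0$ along a subsequence. We may assume that $z_{n+1}\rightharpoonup x$ along it. On this subsequence $p_n$ and $\|z_{n+1}-z_n\|^2/b_n$ are bounded, so
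$$A_iz_{n+1}\to0,\qquad\alpha_nt_{n,i}A_iz_{n+1}\to0,\qquad(z_{n+1}-y_n)/c_n\to0 .$$
As in (2.7), $A_ix=0$. Dividing (2.9) by $c_n$ and using (D) gives $x\in EP(F_0)$. Thus $x\in\Omega$, and $\delta\le\langle u^*,u^*-x\rangle\le0$, a contradiction.

So for each $\delta>0$ and all large $n$ we have $\rho_n<\delta$, and therefore
$$d_{n+1}^2-\delta\le\frac{d_n^2-\delta}{1+2b_n}.$$
Since $\prod_n(1+2b_n)=\infty$, it follows that $\limsup_nd_n^2\le\delta$. As $\delta$ is arbitrary, $z_n\to u^*$. ∎

**Remark.** The hypotheses of [4, Theorem 2.2] imply (i)-(iii). The condition on $|\alpha_n-\alpha_{n+1}|$ imposed there is not needed here. For example, one may take
$$c_n=1,\qquad\alpha_n=\frac1n,\qquad t_{n,i}=n,\qquad\gamma_n=\frac{n^{-2}}{1+\|z_n-z_{n-1}\|}.$$
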